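# The Minimax Penalty of Hard-Assignment Codelength Criteria for Four Hierarchical Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The normalized maximum likelihood (NML) and decomposed NML (DNML) criteria encode data together with latent labels and then minimize over the labels. Since only one labeling of each data set is used, their penalties exceed what the Kraft inequality requires. We determine asymptotically the smallest worst-case penalty for which the minimized criterion is still a codelength. We treat the four main models of Wu, Sugawara and Yamanishi, with a fixed number $K\ge2$ of components.

For stochastic block models, only $\log K!+o(1)$ can be saved. For mixed membership block models on $n$ vertices, the penalty falls from order $n\log n$ to order $n$. For latent Dirichlet allocation with documents of equal length, a constant fraction can be saved when the numbers of documents and terms are comparable and the documents are polynomially long. For Naïve Bayes with a fixed number $D$ of binary attributes and $K\le2^D$, the number of superfluous parameters is the optimum of a packing problem in the Boolean cube. A new Plotkin-type bound shows that this number is $4K-O(1)$ when $D\ge2K-2$.

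**CCS CONCEPTS:** • Mathematics of computing → Coding theory; • Computing methodologies → Latent variable models

**KEYWORDS:** MDL; Minimax regret; Hard assignment; Plotkin bound

## 1 INTRODUCTION

### 1.1 Motivation

Let $x$ be a data set and $z$ its latent labels. Write $\hat P(x,z)=\max_\theta P(x,z;\theta)$ for the maximized likelihood of the complete variable model. Wu, Sugawara and Yamanishi [16] select the model with the smallest value of
$$\mathcal L(x)=\min_z\{-\log\hat P(x,z)+\mathrm{pen}(z)\}.\tag{1}$$
For NML, the penalty is the logarithm of the *latent parametric complexity*
$$C=\sum_x\sum_z\hat P(x,z).$$
Their DNML criterion replaces $\log C$ with an efficiently computable approximation. NML serves as the benchmark because it has minimax regret [13].

That optimality concerns the encoding of pairs $(x,z)$. In (1), however, the encoder chooses $z$, and the codewords of all other labelings are never used. We ask how far the penalty can be lowered if $\mathcal L$ is to remain a codelength for $x$. The answer is $\log S$, where
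$$S=\sum_x\max_z\hat P(x,z).\tag{2}$$
We call $S$ the *observable parametric complexity*. Each of its terms is the optimum of a clustering problem, so the factorizations used for $C$ do not apply. This paper evaluates it.

### 1.2 Contribution of This Paper

1) *Matching upper and lower bounds for four models.* We treat Naïve Bayes (NB), the stochastic block model (SBM), latent Dirichlet allocation (LDA) [2] and the mixed membership SBM (MMSBM) [1]. Table 1 shows that the possible saving ranges from a constant to the entire leading term.

**Table 1: The largest possible saving, for fixed $K\ge2$**

| Model | Setting | $\log C-\log S$ |
|---|---|---|
| SBM | $n$ vertices | $\log K!+o(1)$ |
| NB | $n$ observations, fixed number $D$ of binary attributes, $K\le 2^D$ | $\frac12\omega(K,D)\log n+O(\log\log n)$ |
| LDA | $D$ documents of length $m$, $V$ terms, $D,V,m\ge K$, $n=Dm\ge V$, $\mu=\min(D,V)$ | $\frac{K-1}2\mu\log\frac n\mu+O((D+V)\log\log n)$ |
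| MMSBM | $n$ vertices | $\frac{K-1}2n\log n+O(n)$ |

2) *A link between clustering penalties and error-correcting codes.* The number $\omega(K,D)$ is the least cost of packing $K$ weighted Hamming balls in $\{0,1\}^D$, where each ball has its own weights. Hadamard codes give packings of cost $4K-8$. We prove that no packing, in any dimension, improves on this by more than an absolute constant. We also prove that Hamming codes of length at least 7 give exactly optimal packings.

3) *A gain in model selection.* For MMSBM with $K=2$, the penalty $3n$ is valid for large $n$. It detects two planted blocks at a sufficiently large constant degree. NML and DNML prefer one block to two throughout the range of degrees $o(\log n)$.

### 1.3 Related Work

NML with completed labels was proposed for clustering by Kontkanen et al. [7], and DNML was developed in [16, 18]. Cerqueira and Baptistão [3] recently proved consistency of both criteria for SBM after adding a further penalty. These criteria normalize over all labelings. We know of no earlier evaluation of (2) for these models beyond the bound $S\le C$ and the familiar $\log K!$ correction for permutations of the labels.

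Shortening an incomplete code by renormalization is an idea of Rissanen [11]. Wallace [14] and Hinton and van Camp [6] recover the waste in transmitting latent variables by what is now called bits-back coding. That method changes the fit term into a marginal or variational likelihood, whereas we keep the fit term of (1).

Singular learning theory [12, 15] also produces coefficients of $\log n$ below half the dimension, and our passage to logarithmic coordinates in Section 3.1 is standard there. Its coefficients describe the marginal likelihood near a given distribution. Ours describes the set of parameters with very small Bayes error.

The packing proof starts from the double counting and shortening arguments for codes [9, 10]. The new difficulty is that the balls do not share a metric.

## 2 THE OBSERVABLE PARAMETRIC COMPLEXITY

Logarithms are natural and $K\ge2$ is fixed. Implied constants may depend on $K$, and for NB also on $D$, unless stated otherwise.

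### 2.1 The Minimax Penalty

Put $\hat P(x)=\max_z\hat P(x,z)$. A penalty is *valid* if (1) satisfies $\sum_xe^{-\mathcal L(x)}\le1$. The following are Shtarkov's argument [13] and the no-hypercompression inequality [5], applied to $\hat P(x)$.

**PROPOSITION 2.1.** *Every codelength $\ell$ satisfies $\max_x\{\ell(x)+\log\hat P(x)\}\ge\log S$. In particular, every valid penalty has maximum at least $\log S$, and the constant penalty $\log S$ is valid. Moreover, for every distribution $P_0$ and every $t>0$,*
$$P_0\{\log\hat P(x)\ge\log P_0(x)+\log S+t\}\le e^{-t}.\tag{3}$$

*Proof.* If $\ell(x)+\log\hat P(x)\le R$ for all $x$, then $1\ge\sum_xe^{-\ell(x)}\ge Se^{-R}$. The constant penalty $\log S$ gives Kraft sum one. Inequality (3) is Markov's inequality for $\hat P(x)/P_0(x)$. □

### 2.2 Models and Their Nominal Penalties

All labels lie in $\{1,\dots,K\}$. Graphs are directed and have no loops.

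- **NB.** Each of $n$ observations has a label drawn from $\lambda$. Given label $k$, it has $D$ independent binary attributes with means $\phi_{kd}$.
- **SBM.** Each of $n$ vertices has a label $z_i$ drawn from $\lambda$, and $x_{ij}\sim\mathrm{Ber}(\eta_{z_iz_j})$.
- **LDA.** Each of the $m$ words of document $d$ has a label $k$ drawn from $\theta_d$ and a term drawn from $\phi_k$. There are $D$ documents and $V$ terms. We assume $D,V,m\ge K$ and $n=Dm\ge\max(V,16)$.
- **MMSBM.** Each ordered pair $(i,j)$ draws labels $k$ from $\theta_i$ and $l$ from $\theta_j$, and then $x_{ij}\sim\mathrm{Ber}(\eta_{kl})$.

As in [16], the likelihood is maximized over all these parameters, including $\theta_d$ and $\theta_i$.

In every case $\hat P(x,z)$ is a product of maximized multinomial likelihoods. Let $C_{\rm MN}(N,L)$ be the NML normalizer for sequences of length $N$ over $L$ symbols. The DNML penalty $\mathrm{pen}_{\rm D}(z)$ is the sum of $\log C_{\rm MN}$ over the factors. Both $P_{\rm NML}=\hat P/C$ and $P_{\rm DNML}=\hat Pe^{-\mathrm{pen}_{\rm D}}$ are distributions on pairs $(x,z)$.

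Let $J$ denote the mixture of multinomial distributions under the Jeffreys prior $\mathrm{Dir}(\frac12,\dots,\frac12)$. We need a standard comparison [8, 17] in a form that is uniform in $L$.

**LEMMA 2.2.** *For sequences of length $N$ over $L$ symbols, the ratio of the NML distribution to $J$ lies in $[2^{-L/2},2^{L/2}]$. With an absolute implied constant,*
$$\log C_{\rm MN}(N,L)=\tfrac{L-1}2\log(1+N/L)+O(L).\tag{4}$$

*Proof.* A sequence $y$ with counts $n_j$ satisfies
$$J(y)=A\,\hat P(y)\prod_jr(n_j),\qquad A=\frac{(N/e)^N\Gamma(L/2)}{\Gamma(N+L/2)},\qquad r(t)=\frac{\Gamma(t+\frac12)}{\sqrt\pi\,(t/e)^t}.\tag{5}$$
Here $r(0)=1$ and $r(t)\to\sqrt2$. By concavity,
$$\log\frac{r(t+1)}{r(t)}=\log(t+\tfrac12)-\int_t^{t+1}\log s\,ds\ge0.$$
Thus $\prod_jr(n_j)\in[1,2^{L/2}]$. Summing (5) over $y$ shows that $1/(AC_{\rm MN})$ lies in the same interval. This proves the first claim, and Stirling's formula for $A$ gives (4). □

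Table 2 defines a nominal penalty $R_0$ and an error scale $\Lambda$.

**Table 2: Nominal penalties**

| Model | $R_0$ | $\Lambda$ |
|---|---|---|
| NB | $\frac p2\log n$, where $p=K(D+1)-1$ | $1$ |
| SBM | $(K^2+\frac{K-1}2)\log n$ | $1$ |
| LDA | $\frac{(K-1)D}2\log m+\frac{K(V-1)}2\log\frac nV$ | $D+V$ |
| MMSBM | $\frac{K-1}2n\log n$ | $n$ |

The labels form one sequence in NB and SBM, one per document in LDA, and one per vertex in MMSBM. Call $z$ *balanced* if every label has relative frequency at least $1/(2K)$ in every such sequence. By (4),
$$\mathrm{pen}_{\rm D}(z)\le R_0+O(\Lambda),$$
with equality up to $O(\Lambda)$ for balanced $z$. For MMSBM this equality holds for all $z$.

Under $P_{\rm DNML}$ the label sequences are independent. Each is balanced with probability bounded away from zero, by Lemma 2.2 and the law of large numbers. Since $C$ is the mean of $e^{\mathrm{pen}_{\rm D}(z)}$ under $P_{\rm DNML}$, we obtain
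$$\log C=R_0+O(\Lambda).\tag{6}$$

### 2.3 Reduction to Label Recovery

Let $Q(x,z)$ be the Bayes mixture with independent Jeffreys priors on all factors. Lemma 2.2 and (6) give
$$P_{\rm NML},\,P_{\rm DNML}\le e^{O(\Lambda)}Q,\qquad S\le e^{R_0+O(\Lambda)}\sum_x\max_zQ(x,z).\tag{7}$$
The last sum is the best probability of guessing all the labels from $x$.

In NB, LDA and MMSBM, the observations, words or vertex pairs are independent given the parameter $\theta$. Let $e_u(\theta)$ be the Bayes error for the latent variables of unit $u$, and put $\Omega(\theta)=\sum_ue_u(\theta)$. For the mixture under any prior,
$$\sum_x\max_z\mathbb E\,P(x,z;\theta)\le\mathbb E\sum_x\max_zP(x,z;\theta)=\mathbb E\prod_u(1-e_u)\le\mathbb E\,e^{-\Omega}.\tag{8}$$

## 3 MINIMAX PENALTIES FOR HIERARCHICAL LATENT VARIABLE MODELS

### 3.1 Naïve Bayes Models

For a center $c\in\{0,1\}^D$ and weights $a\in[0,1]^D$, define the *weighted ball*
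$$B(c,a)=\Big\{y\in\{0,1\}^D:\sum_{d:\,y_d\ne c_d}a_d<1\Big\}.$$
Its *cost* is $\sum_da_d$. For $K\le2^D$, let $\omega(K,D)$ be the least total cost of $K$ pairwise disjoint weighted balls. The minimum is attained because disjointness is a closed condition on the weights.

**THEOREM 3.1.** *For NB with fixed $D$ and $K\le2^D$,*
$$\log S=\frac{K(D+1)-1-\omega(K,D)}2\log n+O(\log\log n).$$

*Proof.* Let $Q'$ be $Q$ with the prior on $\lambda$ changed to the symmetric Dirichlet distribution with parameter $(D+1)/2$. Let $n_k$ be the class sizes. Lemma 2.2 and the Dirichlet integral give, uniformly in $(x,z)$,
$$\hat P(x,z)\asymp n^{(K-1)/2}\prod_k(1+n_k)^{D/2}\,Q(x,z)\asymp n^{p/2}Q'(x,z).$$
It suffices to show that $H=\sum_x\max_zQ'(x,z)$ equals $n^{-\omega/2}$ up to powers of $\log n$, where $\omega=\omega(K,D)$.

*Lower bound.* Take an optimal packing $B_k=B(c_k,a_k)$. Let $q_{kd}$ be the probability, in class $k$, that attribute $d$ differs from $c_{kd}$. The event that $q_{kd}\le n^{-a_{kd}}$ for all $k,d$ has prior probability at least a constant times $n^{-\omega/2}$.

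On this event, each $y\notin B_k$ has probability at most $1/n$ in class $k$. A rule assigning label $k$ on $B_k$ is therefore correct on all observations with probability at least $(1-2^D/n)^n$. Hence $H\gtrsim n^{-\omega/2}$.

*Upper bound.* We first note that
$$\omega(k+1,D)\le\omega(k,D)+D+1\qquad(0\le k<2^D).\tag{9}$$
Indeed, an uncovered point can be added as a singleton ball at cost $D$. If every point is covered, some ball has at least two points and hence a weight $a_d<1$. Raising this weight to 1 uncovers a neighbor of its center.

Put $t=(\log n)^2/n$ and $\tau=2^Dt<1$. Consider a parameter whose Bayes error is at most $t$. Let $c_{kd}$ be the likelier value of attribute $d$ in class $k$, so that $q_{kd}\le\frac12$. Write $\lambda_k=\tau^{b_k}$ and $q_{kd}=\tau^{h_{kd}}$. On the set
$$A_k=\Big\{y:b_k+\sum_{d:\,y_d\ne c_{kd}}h_{kd}<1\Big\},$$
the joint probability of $(y,k)$ exceeds $2^{-D}\tau=t$. The sets $A_k$ are therefore pairwise disjoint.

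If $b_k<1$, then $A_k$ is the ball with weights $\min\{1,h_{kd}/(1-b_k)\}$. Its cost $w_k\le D$ satisfies
$$(D+1)b_k+\sum_dh_{kd}\ge b_kw_k+(1-b_k)w_k=w_k.$$
If $b_k\ge1$, the left side is at least $D+1$. By (9), these left sides sum to at least $\omega$. Equivalently,
$$U:=\prod_k\lambda_k^{(D+1)/2}\prod_{k,d}q_{kd}^{1/2}\le\tau^{\omega/2}.$$

For $0<\gamma\le1$, the Dirichlet and beta integrals give $\mathbb E\,U^{\gamma-1}=O(\gamma^{-K(D+1)})$. Take $\gamma=1/\log n$. By Markov's inequality, the Bayes error is at most $t$ with prior probability at most $n^{-\omega/2}(\log n)^{O(1)}$. For all other parameters $\Omega>(\log n)^2$. Now (8) bounds $H$ as required. □

Thus $\omega(K,D)$ counts the superfluous parameters in the nominal penalty. The next theorem evaluates it.

**THEOREM 3.2.** *Let $2\le K\le2^D$.*

*(a) We have $\omega(K,D)\ge\max\{2K-2,\,4K-c_0\}$ for an absolute constant $c_0$. One may take $c_0=2^{54}$.*

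*(b) If $K\ge4$ is the order of a Hadamard matrix and $D\ge K-2$, then $\omega(K,D)\le4K-8$. For every $K$, we have $\omega(K,D)\le4K-4$ if $D\ge2K-2$, and*
$$\omega(K,D)\le\frac{4K}{1-2\sqrt{(\log K)/D}}\qquad\text{if }D>4\log K.$$

*(c) If $D=2^s-1$ with $s\ge3$ and $K=2^{D-s}$, then $\omega(K,D)=KD/2$.*

The proof is in the Appendix. By (a) and (b), $\omega(K,D)/K\to4$ whenever $K\to\infty$ and $\log K=o(D)$. In that range the nominal penalty overcounts by four parameters per class. By (c), the model with $K=16$ and $D=7$ has minimax penalty $\frac{71}2\log n$ to leading order, against the nominal $\frac{127}2\log n$.

### 3.2 Stochastic Block Models

For SBM, label symmetry is asymptotically the only source of waste.

**THEOREM 3.3.** *For SBM, the Kraft sum of (1) tends to $1/K!$ for both NML and DNML. In particular, $\log S=\log C-\log K!+o(1)$.*

*Proof.* Let $P$ be $P_{\rm NML}$ or $P_{\rm DNML}$. The Kraft sum is $\sum_x\max_zP(x,z)$.

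We use the largest-gaps rule of Channarond, Daudin and Robin [4]. For prior-almost every parameter, all $\lambda_k$ are positive and the $K$ numbers $\sum_l\lambda_l\eta_{kl}$ are distinct. By Hoeffding's inequality and a union bound, the normalized out-degrees approach these numbers uniformly over the vertices.

Let $F$ be the event that all labels occur and that cutting the sorted degrees at the $K-1$ largest gaps recovers the partition. Dominated convergence gives $Q(F)\to1$. By (7), also $P(F)\to1$.

The distribution $P$ is invariant under permutations of the labels. Numbering the recovered blocks in any fixed way therefore guesses $z$ with probability at least $P(F)/K!$. Conversely, a labeling that uses all labels has $K!$ equally probable permutations. Hence
$$\frac{P(F)}{K!}\le\sum_x\max_zP(x,z)\le\frac1{K!}+P(F^c).\qquad\square$$

### 3.3 Latent Dirichlet Allocations

**THEOREM 3.4.** *For LDA as in Section 2.2, put $\mu=\min(D,V)$. Uniformly in $D$, $V$ and $m$,*
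$$\log S=R_0-\frac{K-1}2\,\mu\log\frac n\mu+O\big((D+V)\log\log n\big).$$

*Proof. Lower bound.* We give one labeling rule for each value of $\mu$.

First, divide the documents into $K$ nearly equal groups and label each word by its group. Then $S\ge\prod_kC_{\rm MN}(n_k,V)$ with $n_k\ge n/(2K)$. By (4),
$$\log S\ge R_0-\tfrac{K-1}2D\log(n/D)-O(V).$$

Second, give every occurrence of term $v$ the label $\min(v,K)$. Then
$$S\ge\sum_z\hat P(z)\,C_{\rm MN}(n_K,V-K+1),$$
where $\hat P(z)$ is the maximized likelihood of the labels. By symmetry, labelings with $n_K\ge n/K$ carry at least a fraction $1/K$ of $\sum_z\hat P(z)=C_{\rm MN}(m,K)^D$. Therefore
$$\log S\ge R_0-\tfrac{K-1}2V\log(n/V)-O(D+V).$$

*Upper bound.* Put $y_{dvk}=\theta_{dk}\phi_{kv}$, so that
$$\Omega=m\sum_{d,v}\Big(\sum_ky_{dvk}-\max_ky_{dvk}\Big).$$
For $t>0$, apply $u\ge t\log(u/t)$ to the $K-1$ nonmaximal terms $my_{dvk}$ of each pair $(d,v)$. Jensen's inequality gives $\sum_v\log\max_ky_{dvk}\le-V\log V$. Together these yield
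$$\Omega\ge t(K-1)DV\log\frac m{tV}+tV\sum_{d,k}\log\theta_{dk}+tD\sum_{k,v}\log(V\phi_{kv}).\tag{10}$$

Take $t=s/\max(D,V)$ with $s=\frac12-1/\log n$. The first term in (10) is then at least $s(K-1)\mu\log(n/\mu)$. Both $tV$ and $tD$ are at most $s$.

Let $\psi$ have the Jeffreys distribution on $L$ symbols. For $0\le\beta\le s$ and $\gamma=\frac12-\beta$,
$$\mathbb E\prod_j(L\psi_j)^{-\beta}=\frac{L^{-\beta L}\,\Gamma(L/2)\,\Gamma(\gamma)^L}{\pi^{L/2}\,\Gamma(\gamma L)}\le e^{O(L)}\gamma^{-L}\le e^{O(L\log\log n)}.$$
Here we used $\Gamma(\gamma)\le1/\gamma$, $\Gamma(L/2)\le e^{O(L)}L^{L/2}$ and $\Gamma(\gamma L)\ge e^{-O(L)}L^{\gamma L}$.

The $D+K$ prior vectors are independent, so (10) gives
$$\log\mathbb E\,e^{-\Omega}\le-\tfrac{K-1}2\mu\log(n/\mu)+O((D+V)\log\log n).$$
The theorem follows from (7) and (8). □

For example, let $D=V\to\infty$ with $m\ge D^\epsilon$ for a fixed $\epsilon>0$. The removable fraction of the penalty then tends to $(K-1)/(2K-1)$.

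### 3.4 Mixed Membership Stochastic Block Models

**THEOREM 3.5.** *For MMSBM there is a constant $c_K$, given in (13), such that*
$$n\log K-o(1)\le\log S\le(c_K+o(1))\,n.$$
*For two components, $c_2=\log(4\sqrt{2\pi})+\frac12<2.81$.*

*Proof. Lower bound.* Fix $\eta_{kl}=k/(K+1)$. For $c\in\{1,\dots,K\}^n$, let $P_c$ be the law of the graph when vertex $i$ always uses label $c_i$. Then $\hat P(x)\ge P_c(x)$. By Hoeffding's inequality, the out-degrees determine $c$ with $P_c$-probability $1-o(1)$, uniformly in $c$. Summing over the disjoint decoding regions gives $S\ge(1-o(1))K^n$.

*Upper bound.* Put $\beta=K-1$ and $\alpha=\beta/2$. Each vertex has a sequence $z_i$ of $2(n-1)$ labels, whose largest count tends to infinity. By (5), uniformly in $z_i$,
$$\hat P(z_i)\le(\kappa_1+o(1))\,n^\alpha J(z_i),\qquad\kappa_1=2^\alpha\sqrt\pi/\Gamma(K/2).$$
The corresponding ratio for the $K^2$ edge factors is $n^{O(1)}$. Thus (8) gives
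$$S\le\big((\kappa_1+o(1))n^\alpha\big)^n\,\mathbb E\,e^{-\Omega}.\tag{11}$$

Let $\varepsilon_i$ be the second largest coordinate of $\theta_i$. Group the vertices by the positions $(k,l)$ of their largest and second largest coordinates. There are at most $K\beta$ groups.

For $i,j$ in the same group, each of the label pairs $(k,k)$, $(k,l)$ and $(l,k)$ has probability at least $\min(\varepsilon_i,\varepsilon_j)/K$. A guess based on the single bit $x_{ij}$ takes at most two values, so it never outputs one of these three pairs. Hence
$$e_{ij}\ge\min(\varepsilon_i,\varepsilon_j)/K.$$

Order a group of size $g$ so that $\varepsilon_{(1)}\ge\dots\ge\varepsilon_{(g)}$, and put $\delta_i=\varepsilon_i+1/n$. Its contribution to $\Omega$ is at least
$$\frac2K\sum_{r=2}^g(r-1)\delta_{(r)}-\frac gK\ \ge\ \beta g\log\frac{2g}{K\beta}+\beta\sum_{r=1}^g\log\delta_{(r)}-\frac gK-O(\log n).$$
Here we applied $u\ge\beta\log(eu/\beta)$ to each term and used $g!\ge(g/e)^g$. By convexity, the sum of $g\log g$ over the groups is at least $n\log(n/(K\beta))$. Therefore
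$$\Omega\ge\beta\sum_i\log(1+n\varepsilon_i)-n\beta\log\frac{K^2\beta^2}2-\frac nK-O(\log n).\tag{12}$$

Under the Jeffreys prior, $\Pr(\varepsilon_i\le t)\sim\kappa_2t^\alpha$ as $t\to0$, where $\kappa_2=K2^{K-1}\Gamma(K/2)\pi^{-K/2}$. Dominated convergence gives
$$\mathbb E(1+n\varepsilon_i)^{-\beta}=\int_0^\infty\frac{\beta\Pr(\varepsilon_i\le u/n)}{(1+u)^{\beta+1}}\,du\sim\kappa_2\kappa_3n^{-\alpha},\qquad\kappa_3=\int_0^\infty\frac{\beta u^\alpha\,du}{(1+u)^{\beta+1}}.$$
The $\varepsilon_i$ are independent. When (12) is inserted into (11), the powers $n^{\alpha n}$ cancel. This proves the upper bound with
$$c_K=\log(\kappa_1\kappa_2\kappa_3)+\beta\log\frac{K^2\beta^2}2+\frac1K.\tag{13}$$
For $K=2$ we have $(\kappa_1,\kappa_2,\kappa_3)=(\sqrt{2\pi},\,4/\pi,\,\pi/2)$. □

## 4 CONSEQUENCE FOR MODEL SELECTION

By Theorem 3.5, the constant penalty $3n$ is valid for MMSBM with $K=2$ and large $n$. Define the *shortened criterion* by using this penalty for $K=2$ and ordinary NML for $K=1$. Given the labels, it is no harder to evaluate than DNML.

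Consider a graph with two fixed blocks of size $n/2$. Edges are independent, with probability $ad/n$ within blocks and $bd/n$ between them. Here $a,b>0$ are fixed and $1\le d=o(\log n)$. Put
$$I=\frac a2\log\frac{2a}{a+b}+\frac b2\log\frac{2b}{a+b}.$$

**COROLLARY 4.1.** *Suppose that MMSBM with $K=1$ is compared with MMSBM with $K=2$. With probability tending to one:*

*(a) NML and DNML select $K=1$, whatever $a$ and $b$ are.*

*(b) The shortened criterion selects $K=2$ if $\liminf Id>3$, and selects $K=1$ if $a=b$.*

*Proof.* Let $\hat P_K(x)$ denote $\hat P(x)$ for $K$ components, and put $G=\log(\hat P_2/\hat P_1)$. Let $P_0$ be the true law, and let $P_*$ have constant edge probability $p_*=(a+b)d/(2n)$.

The variable $\log(P_0/P_*)$ has mean $(I+o(1))nd$ and variance $O(nd)$. If the graph has $E$ edges among its $N=n(n-1)$ pairs, then
$$0\le\log\frac{\hat P_1}{P_*}\le\frac{(E-Np_*)^2}{Np_*(1-p_*)}=O_P(1).$$
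The planted labels give $\hat P_2\ge P_0$. By (3) and Theorem 3.5, $\log(\hat P_2/P_0)\le2.9n$ with probability tending to one. Hence
$$(I-o_P(1))nd\le G\le(I+o_P(1))nd+2.9n.$$
If $a=b$, then $P_0=P_*\le\hat P_1$, so $G\le2.9n$.

The penalty for $K=1$ is $O(\log n)$. For $K=2$ it is $\frac12n\log n+O(n)$ under NML and DNML, and $3n$ under the shortened criterion. Comparing these with $G$ proves both claims. □

## 5 DISCUSSION

The four savings differ because the labels are recoverable to different degrees. In SBM, each label influences order $n$ observations and is recovered for almost every parameter. In MMSBM, two labels influence a single bit. Recovery then forces memberships to be nearly pure, which removes the logarithmic price of the membership vectors. In LDA, the bound is attained by topics with disjoint documents or with disjoint vocabularies.

For NB, one might expect classes with disjoint supports to be extremal. Such supports are subcubes, whose codimensions sum to at least $K\log_2K$ by Jensen's inequality. Theorem 3.2(b) gives a strictly smaller cost for $K\ge16$ and $D\ge2K-2$. Noisy codewords therefore contribute a higher power of $n$ than exactly separated classes.

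The results have several limits:

- They concern the worst-case penalty. DNML can charge less than $\log S$ to very unbalanced labelings.
- The NB theorem holds the number of attributes fixed and assumes that they are binary.
- The constant $c_0$ is very large. For moderate $K$, only the bound $2K-2$ in Theorem 3.2(a) is informative.
- For LDA with very different $D$ and $V$, the saving may be smaller than our error term.
- Corollary 4.1 compares one component with two and is not a general consistency theorem.

## 6 CONCLUSION

We have determined how far the worst-case penalty of hard-assignment NML and DNML can be lowered in four latent variable models with a fixed number of components. The existing penalty is optimal up to a constant for SBM and too large by a factor of order $\log n$ for MMSBM. For LDA and binary NB, we identified the leading coefficients in the regimes stated above. The best value of $c_0$ and the packing problem over larger alphabets remain open.

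## APPENDIX

### Proof of Theorem 3.2(a)

We first turn disjointness into an inequality.

**LEMMA A.1.** *If $B(c,a)$ and $B(c',a')$ are disjoint and $\mathcal I=\{d:c_d\ne c'_d\}$, then*
$$\sum_{d\in\mathcal I}\sqrt{a_da'_d}+\max_{d\in\mathcal I}\sqrt{a_da'_d}\ge2.$$

*Proof.* A coordinate outside $\mathcal I$, or one with $a_da'_d=0$, can be set so that it adds nothing to either weighted distance. Number the other coordinates $1,\dots,s$ so that $a'_d/a_d$ is nonincreasing.

For $0\le j\le s$, consider the point that follows $c'$ on the first $j$ of these coordinates and $c$ on the rest. It is not in both balls, so
$$\sum_{d\le j}a_d\ge1\quad\text{or}\quad\sum_{d>j}a'_d\ge1.$$
The first alternative holds at $j=s$ and fails at $j=0$. Let $j$ be the first index where it holds. The second alternative at $j-1$ gives $\sum_{d\ge j}a'_d\ge1$. With $\rho=\sqrt{a'_j/a_j}$,
$$\sum_{d\le j}\sqrt{a_da'_d}+\sum_{d\ge j}\sqrt{a_da'_d}\ge\rho\sum_{d\le j}a_d+\rho^{-1}\sum_{d\ge j}a'_d\ge\rho+\rho^{-1}\ge2.$$
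Only the term $j$ is counted twice. □

Without the maximum in Lemma A.1, double counting would give $\omega\ge4K-4$. The rest of the proof controls that term. For a family of $r\ge1$ disjoint balls $B(c_k,a_k)$, put
$$W=\sum_{k,d}a_{kd},\qquad Y=\sum_k\max_da_{kd},\qquad Z=\max_d\sum_ka_{kd}.$$
Note that $Z\le Y$.

**LEMMA A.2.** *Every such family satisfies $W\ge2r-2$ and*
$$4r-W+Y/8\le4+11Z.\tag{14}$$

*Proof.* Put $u_{kd}=\sqrt{a_{kd}}$ and $\bar u_d=r^{-1}\sum_ku_{kd}$. Define
$$T=\sum_{k,d}(u_{kd}-\bar u_d)^2=W-r\sum_d\bar u_d^2.$$
Let $\mathcal I_{kl}$ be the set where $c_k$ and $c_l$ differ. All sums over pairs below are over ordered pairs. For any coordinate $d$ and nonnegative numbers $v_k$,
$$\sum_{(k,l):\,d\in\mathcal I_{kl}}v_kv_l\le\tfrac12\Big(\sum_kv_k\Big)^2.\tag{15}$$
Consequently,
$$\sum_{k\ne l}\sum_{d\in\mathcal I_{kl}}u_{kd}u_{ld}\le\tfrac r2(W-T).$$
Each inner sum is at least 1 by Lemma A.1, which proves $W\ge2r-2$. The full lemma gives
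$$4(r-1)\le W-T+\frac{2G}r,\qquad G=\sum_{k\ne l}\max_{d\in\mathcal I_{kl}}u_{kd}u_{ld}.\tag{16}$$

To bound $G$, put $h=\max_d\bar u_d$, $y_{kd}=(u_{kd}-\bar u_d)_+$ and $y_k=\max_dy_{kd}$. Since $u_{kd}\le h+y_{kd}$,
$$\max_{d\in\mathcal I_{kl}}u_{kd}u_{ld}\le h^2+h(y_k+y_l)+\sum_{d\in\mathcal I_{kl}}y_{kd}y_{ld}.$$
We have $\sum_ky_k^2\le T$ and $\sum_ky_{kd}=\frac12\sum_k|u_{kd}-\bar u_d|$. The Cauchy–Schwarz inequality therefore gives
$$rh^2\le Z,\qquad\sum_ky_k\le\sqrt{rT},\qquad\sum_d\Big(\sum_ky_{kd}\Big)^2\le\frac{rT}4.$$
Summing over pairs and using (15) again,
$$\frac{2G}r\le2Z+4\sqrt{ZT}+\frac T4\le10Z+\frac{3T}4.$$
Thus (16) implies $4r-W+T/4\le4+10Z$. Finally, $Y\le\sum_k(h+y_k)^2\le2Z+2T$, which gives (14). □

We now shorten the packing repeatedly. Given a family, choose a coordinate $d$ attaining $Z$. Split the family according to $c_{kd}$, and set every weight $a_{kd}$ to zero.

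The balls within each part remain disjoint. Indeed, a common point of two of them, with coordinate $d$ reset to their common center value, would lie in both original balls.

Start from an optimal packing of $K$ balls, and in each round apply this operation to every nonempty family. After $i$ rounds there are at most $2^i$ families. Let $Y_i$ and $Z_i$ be the sums of $Y$ and $Z$ over them. Then $Y_i$ is nonincreasing and $Z_i\le Y_i$. The remaining total weight is $\omega-\sum_{j<i}Z_j$. Summing (14) over the families gives
$$4K-\omega+\sum_{j<i}Z_j+Y_i/8\le4\cdot2^i+11Z_i.\tag{17}$$

Suppose that $4K-\omega>2^{54}$, and put $\sigma_i=Y_{52}/8+\sum_{j<i}Z_j$. By (17), $\sigma_i<11Z_i$ for $0\le i\le52$. Hence $\sigma_{i+1}\ge\frac{12}{11}\sigma_i$. Since $(12/11)^{52}>88$,
$$\sigma_{52}\ge88\sigma_0=11Y_{52}\ge11Z_{52}.$$
This contradicts $\sigma_{52}<11Z_{52}$. □

### Proof of Theorem 3.2(b)

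Take a binary code of length $D'\le D$ and minimum distance at least $2t-1$. Give weight $1/t$ to its coordinates and weight zero to the others. The resulting balls have Hamming radius $t-1$ on the code coordinates. They are disjoint, and each costs $D'/t$.

In a Hadamard matrix of order $K\ge4$, normalize the first column to be constant. Delete it and one further column. The rows form a code of length $K-2$ and distance at least $K/2-1$. With $t=K/4$, each ball costs $4-8/K$.

For general $K$, choose a power of two $K'$ with $\max(4,K)\le K'\le2K$. Keep $K$ balls from the construction of order $K'$. Their total cost is $K(4-8/K')\le4K-4$.

Finally, Hoeffding's inequality and a union bound show that $K$ random words have, with positive probability, minimum distance $\delta\ge D/2-\sqrt{D\log K}$. Taking $t=\lceil\delta/2\rceil$ gives total cost at most $2KD/\delta$. □

### Proof of Theorem 3.2(c)

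The Hamming code has length $D$, distance 3 and $K=2^D/(D+1)$ words. The construction above with $t=2$ gives $\omega\le KD/2$.

For the converse, we show that for $D\ge7$ every ball $B$ of cost $w$ satisfies
$$w\ge\frac D2+\frac{D+1-|B|}4.\tag{18}$$
Let $j$ be the number of weights below 1. Let $f$ be the number of unordered pairs of coordinates whose weights sum to less than 1. Then $|B|\ge1+j+f$, so it suffices to prove
$$w\ge\frac D2+\frac{D-j-f}4.$$

For $j\le1$, this follows from $w\ge D-j$. For $j\ge2$, summing over the pairs of these $j$ weights gives
$$w\ge D-j+\frac{\binom j2-f}{j-1}=\frac D2+\frac{D-j}2-\frac f{j-1}.$$
It remains to check that
$$\frac{D-j}4\ge f\Big(\frac1{j-1}-\frac14\Big).$$
For $j\ge5$, the right side is nonpositive. For $j=2,3,4$, it is at most $3/4$ because $f\le\binom j2$, while the left side is at least $3/4$. This proves (18).

The balls of a packing contain at most $2^D=K(D+1)$ points in total. Summing (18) over them gives $\omega\ge KD/2$. □
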